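\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,times,natbib}
\usepackage[margin=1.1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle_D}
\newcommand{\scrit}{\sigma^2_{\text{crit}}}

\title{Sharp entropy-production limits on leaky integration\\ by noisy recurrent neural networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Intrinsic noise can make it optimal for a recurrent neural network to ignore its input. Vastola and Rajan found two such phase transitions for linear networks that leaky-integrate white noise with weights aligned along one direction. How much better can other networks do, and what must they spend? Here, we bound the improvement in terms of the entropy production of stationary activity. We allow any number of neurons and arbitrary nonlinear recurrence, while keeping additive white noise and a linear read-in and readout. We prove one inequality relating gain, fidelity, and the readout's share of entropy production, and show that two linear neurons saturate it in a limit. For isotropic noise, it gives the exact optimal loss at every budget on that share. At zero budget we recover the aligned solution and both of its thresholds, so no time-reversible network improves on them. Again for isotropic noise, we determine the total entropy production needed to pass the first threshold to within a factor of four. For general noise we find the exact reversible phase boundary and the sharp large-budget law, whose optimizers read out along the \emph{noisiest} direction. Finally, a total budget $B$ moves the second threshold from $3$ to exactly $3+B/(1+\sqrt B)$ for linear networks, while any positive budget removes it for nonlinear ones.
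\end{abstract}

\section{Introduction}

Linear recurrent neural networks (RNNs) trained to integrate white noise are among the few recurrent models whose learning can be followed analytically \citep{bordelon}. \citet{vr} added intrinsic noise and a penalty on the read-in and readout weights. They argued that small initial weights align with the least noisy direction, and analyzed the one-neuron problem that results. It has two phase transitions. If all weights are trainable, the optimal filter vanishes above an explicit noise level $\scrit(\kappa)$, where $\kappa$ is the penalty strength. If the read-in and readout are frozen at unit scale, the optimal filter becomes infinitely fast at noise level $3$.

Both thresholds are computed within the aligned ansatz, so it is unclear what they say about other networks. Non-normal connectivity is known to help in other noisy memory tasks \citep{ganguli,ritter}, and nonlinearity might help too. One would like a lower bound that covers all of these possibilities and identifies the resource that an improvement consumes.

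We start from the observation that the stationary activity of an aligned network is \emph{time-reversible}. Departures from reversibility are measured by the entropy production rate $\Phi$ \citep{seifert}, which has also been estimated from brain recordings \citep{lynn}. We ask for the best network with a given budget on $\Phi$, or on the share $\Phi_y\le\Phi$ carried by the readout. We keep the task, noise model, and objective of \citet{vr}, but allow any width and any locally Lipschitz recurrent dynamics. Our results concern optimal networks in steady state, so the lower bounds apply whatever the learning rule.

We establish four things.
\begin{itemize}
\item \textbf{One inequality determines which input-output moments are attainable} with $\Phi_y\le B$, up to the boundary of that set. For isotropic noise it gives the exact optimal loss for each $B$. At $B=0$ this is the aligned optimum.
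\item \textbf{Passing the first threshold has an explicit entropy cost.} For isotropic noise we determine the required $\Phi$ within a factor of four. For anisotropic noise we find the exact reversible boundary, and the condition number at which it departs from $\scrit$.
\item \textbf{Alignment is suboptimal by a power of the budget.} Whenever a nontrivial solution exists, the best excess loss with $\Phi\le B$ decays as $B^{-1/2}$, with a constant that we compute. With parallel read-in and readout it decays only as $B^{-1/3}$.
\item \textbf{The second threshold depends on nonlinearity.} It is $3$ for reversible networks, $3+B/(1+\sqrt B)$ for linear networks with $\Phi\le B$, and infinite for nonlinear networks with at least three neurons and any $B>0$.
\end{itemize}

\section{Mathematical formulation}

We consider $N\ge2$ neurons with state $r\in\R^N$, output $y$, and target $y_*$:
\begin{equation}\label{eq:dyn}
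\dot r=F(r)+x(t)\,u+G\,\eta(t),\qquad y=v^Tr,\qquad \dot y_*=-c_*y_*+x(t).
\end{equation}
The input $x$ and the components of $\eta$ are independent standard Gaussian white noises. The matrix $S:=GG^T$ is positive definite, with smallest eigenvalue $\sigma^2$ and largest eigenvalue $s_{\max}$. The drift $F$ is any locally Lipschitz vector field for which Eq.~\ref{eq:dyn} has a stationary solution with $\E|r|^2<\infty$. This includes stable linear networks, $F(r)=(-\gamma I+W)r$, as well as tanh, ReLU, and gated networks that have such a steady state. All expectations are stationary.

\subsection{Objective function}

With $K:=\E[yy_*]$ and $V:=\E[y^2]$, the objective is
\begin{equation}\label{eq:J}
J=\frac12\E(y-y_*)^2+\frac\kappa2\big(|u|^2+|v|^2\big)=\frac1{4c_*}-K+\frac V2+\frac\kappa2\big(|u|^2+|v|^2\big).
\end{equation}
For stable linear networks this is the long-time average used by \citet{vr}. We take $\kappa>0$ except in Sec.~\ref{sec:frozen}. From now on we choose the time unit so that $c_*=1$. To restore it, replace $J$, $\kappa$, and every rate $B$ by $c_*J$, $c_*\kappa$, and $B/c_*$. Setting $u=v=0$ gives $J=1/4$, and we call a network \emph{nontrivial} if $J<1/4$.

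\subsection{Entropy production}

Since the input is white, $r$ alone is a diffusion with noise covariance $D:=S+uu^T$. Write $\ip ab:=a^TDb$ and $|a|_D^2:=a^TDa$. If $\pi$ is the stationary density of $r$, the \emph{local mean velocity} is $\nu:=F-\frac12D\nabla\log\pi$. The total entropy production rate and the readout's share of it are
\begin{equation}\label{eq:EP}
\boxed{\ \Phi:=2\,\E\big[\nu^TD^{-1}\nu\big],\qquad \Phi_y:=\frac{2\,\E\big[(v^T\nu)^2\big]}{|v|_D^2}\le\Phi\ }
\end{equation}
with $\Phi_y:=0$ if $v=0$. Both are invariant under linear changes of coordinates. If the noise is whitened so that one coordinate is proportional to $y$, then $\Phi_y$ is that coordinate's term in $\Phi$, a partial entropy production in the sense of \citet{horowitz}. We consider only networks with $\Phi<\infty$, and call a network \emph{reversible} if $\Phi=0$.

\subsection{The aligned solution}

A stable linear network $F(r)=Ar$ is reversible whenever $AD$ is symmetric, since its covariance is then $-A^{-1}D/2$ and $\nu=0$. This holds under the aligned ansatz, in which $u$ and $v$ are multiples of a least noisy eigenvector $u_0$ of $S$ and $W=(\gamma-c)u_0u_0^T$. \citet{vr} show that the best aligned loss is
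\begin{equation}\label{eq:aligned}
J_{\text{aligned}}=\frac14-\sup_{c>0}\ c\left[\frac1{1+c}-\kappa\sqrt{1+\frac{\sigma^2}{2\kappa c}}\right]_+^2 .
\end{equation}
They also show that it is below $1/4$ exactly when $\sigma^2<\scrit(\kappa)$. Here $\scrit=0$ for $\kappa\ge1$, and otherwise
\begin{equation}\label{eq:crit}
\scrit(\kappa)=\frac{(1-q^2)^2}{q},\qquad\text{where } q\in(0,1) \text{ solves } q^3+q=2\kappa .
\end{equation}

\section{Irreversibility limits gain and fidelity}

Our basic result constrains the two moments on which the loss depends. We derive it in Appendix~\ref{app:id} and prove the converse in Appendix~\ref{app:real}.

\begin{theorem}\label{thm:ellipse}
Every network with $v\ne0$ and $\Phi_y\le B$ satisfies
\begin{equation}\label{eq:ellipse}
\boxed{\ \frac{2K^2}{V}+\frac{(2K-u^Tv)^2}{(1+B)\,v^TDv}\ \le\ \rho:=u^TD^{-1}u\ }\ .
\end{equation}
Conversely, suppose that $u$, $v\ne0$, $K$, $V>0$, and $B\ge0$ satisfy Eq.~\ref{eq:ellipse} strictly. Then some stable linear network with these $u$ and $v$ has these moments and $\Phi_y\le B$. It has only two interacting coordinates, and it is reversible if $B=0$.
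\end{theorem}

\paragraph{Gain is paid for with fidelity or with entropy.} The first term is the squared correlation between output and target (for a mean-zero output). That it cannot exceed $\rho$ is the classical limit of optimal filtering. The second term measures how far the gain $2K$ lies from the direct overlap $u^Tv$. A network that amplifies its input, and so saves on read-in and readout weights, must give up correlation. Entropy production divides that penalty by $1+B$.

\paragraph{Aligned networks are extremal.} One neuron with rate $c$ has $K=uv/(1+c)$ and $V=v^2D/(2c)$. At $B=0$, Eq.~\ref{eq:ellipse} then holds with equality, because $4c+(1-c)^2=(1+c)^2$.

\section{The optimal loss at every readout budget}

Optimizing over the region in Theorem~\ref{thm:ellipse} changes just one ingredient of Eq.~\ref{eq:aligned}. The gain $1/(1+c)$ becomes
\begin{equation}
k_B(c):=\frac{1+\sqrt{(1+B)(1+cB)}}{2(1+c+cB)},\qquad 0<c\le1 .
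\end{equation}

\begin{theorem}\label{thm:loss}
Let $S=\sigma^2I$ and $B\ge0$. The infimum of $J$ over all networks with $\Phi_y\le B$ is
\begin{equation}\label{eq:JB}
\boxed{\ J_B=\frac14-\sup_{0<c\le1}\ c\left[k_B(c)-\kappa\sqrt{1+\frac{\sigma^2}{2\kappa c}}\right]_+^2\ }\ ,
\end{equation}
and it is approached by linear networks. In particular, $\Phi\le B$ implies $J\ge J_B$. Moreover, $J_0=J_{\text{aligned}}$.
\end{theorem}

The proof is in Appendix~\ref{app:loss}. For isotropic noise, the best aligned network is therefore a global optimum among all reversible networks. Neither extra neurons nor nonlinearity can lower its loss unless probability currents flow along the readout.

\section{Moving the first phase transition}

\subsection{Isotropic noise}

Eq.~\ref{eq:JB} is below $1/4$ exactly when $\sigma^2$ is smaller than
\begin{equation}
\boxed{\ \sigma_B^2(\kappa):=\sup_{0<c\le1}\ \frac{2c}{\kappa}\big[k_B(c)^2-\kappa^2\big]_+\ }\ .
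\end{equation}
This is the exact phase boundary under a readout budget. The networks that approach Eq.~\ref{eq:JB} may produce much more entropy in their second coordinate. A different construction shows that this hidden cost can be kept to a constant factor (Appendix~\ref{app:boundary}).

\begin{theorem}\label{thm:four}
Let $S=\sigma^2I$ and $B\ge0$. If $\sigma^2\ge\sigma_B^2(\kappa)$, no network with $\Phi\le B$ is nontrivial. If $\sigma^2<\sigma_B^2(\kappa)$, some linear network with $\Phi\le4B$ is nontrivial.
\end{theorem}

The boundary starts at $\sigma_0^2=\scrit$. It increases to $1/(2\kappa)$ as $B\to\infty$, because $k_B(c)$ increases to $1/(2\sqrt c)$. The change is largest in relative terms under strong regularization. For $\kappa\ge1$ the aligned solution is trivial at every noise level, whereas $\sigma_B^2>0$ as soon as $B>4\kappa(\kappa-1)$.

\subsection{Anisotropic noise}

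The aligned threshold depends on $S$ only through $\sigma^2$. For reversible networks in general, this remains true up to a sharp level of anisotropy (Appendix~\ref{app:boundary}).

\begin{theorem}\label{thm:aniso}
For any $S$, a nontrivial reversible network exists if and only if some unit vector $e$ satisfies
\begin{equation}\label{eq:aniso}
\boxed{\ |Se|<\scrit\!\left(\kappa\,\frac{e^TSe}{|Se|}\right)\ }\ .
\end{equation}
Now let $\kappa<1$, with $q$ as in Eq.~\ref{eq:crit}. If $s_{\max}/\sigma^2\le q^{-2}$, this condition is equivalent to $\sigma^2<\scrit(\kappa)$. If $s_{\max}/\sigma^2>q^{-2}$, it holds even when $\sigma^2=\scrit(\kappa)$.
\end{theorem}

For example, at $\kappa=0.2$ the critical condition number is about $7.9$. Beyond it, a reversible network gains by tilting its slow mode toward a noisy direction, where larger activity permits a smaller readout.

\section{Large budgets favor the noisiest readout direction}

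Assume $2\kappa\sigma^2<1$, and define
\begin{equation}
\rho_*:=1-\sqrt{2\kappa\sigma^2},\qquad J_\infty:=\frac{1-\rho_*^2}{4}.
\end{equation}
The value $J_\infty$ is the error of the optimal filter plus the read-in penalty, minimized over $u$. If $2\kappa\sigma^2\ge1$, the same bound shows that no network is nontrivial. The next result gives the total entropy production needed to approach $J_\infty$ (Appendix~\ref{app:large}).

\begin{theorem}\label{thm:large}
For any $S$ with $2\kappa\sigma^2<1$, as $B\to\infty$,
\begin{equation}\label{eq:large}
\boxed{\ \inf_{\Phi\le B}J-J_\infty=(1+o(1))\ \rho_*\sqrt{\frac{\kappa}{2s_{\max}B}}\ }\ .
\end{equation}
Along any sequence of networks that attains this asymptotic value, the distance from $u$ to the least noisy eigenspace tends to zero, $v^TSv/|v|^2\to s_{\max}$, and $u^Tv/|v|\to0$. If $v$ is required to be parallel to $u$, the left side of Eq.~\ref{eq:large} is instead $\Theta(B^{-1/3})$.

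Linear networks attain both rates. The constants and error terms depend only on $\kappa$, $\sigma^2$, and $s_{\max}$.
\end{theorem}

The optimal construction is a slow integrator followed by a fast amplifier. The integrator accumulates noise, so it belongs in the quietest direction, as in \citet{vr}. The amplifier forgets its own noise quickly, and a given motion is less irreversible where background fluctuations are larger. It therefore belongs in the noisiest direction.

\section{The second phase transition depends on nonlinearity}\label{sec:frozen}

Now freeze $u=v$ at a unit eigenvector of $S$ with eigenvalue $\sigma^2$, and drop the constant penalty, so that $J=1/4-K+V/2$. The aligned loss of \citet{vr} is then
\begin{equation}\label{eq:frozen}
\frac14-\frac1{1+c}+\frac{1+\sigma^2}{4c},
\end{equation}
which can be made smaller than $1/4$ exactly when $\sigma^2<3$. We prove the following in Appendix~\ref{app:frozen}.

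\begin{theorem}\label{thm:frozen}
With $u$ and $v$ frozen in this way, for any $S$:
\begin{enumerate}
\item[(a)] The infimum of $J$ over reversible networks equals the infimum of Eq.~\ref{eq:frozen} over $c>0$.
\item[(b)] A linear network with $\Phi\le B$ and $J<1/4$ exists if and only if
\begin{equation}
\boxed{\ \sigma^2<3+\frac{B}{1+\sqrt B}\ }\ .
\end{equation}
\item[(c)] If $N\ge3$, then for every $B>0$ and every $\sigma^2$, some network with smooth drift has $\Phi\le B$ and $J<1/4$.
\end{enumerate}
\end{theorem}

The network in (c) uses a slow gate to run a strongly irreversible filter for a small fraction of the time. When the weights are trainable, their penalty is paid even while the gate is closed, and Theorem~\ref{thm:four} shows that nonlinearity then saves at most a factor of four in budget for isotropic noise.

\section{Discussion}

We asked how far the solutions of \citet{vr} can be improved. For isotropic noise, their optimal losses and both thresholds are exact for all reversible networks. Outside that class, the possible improvement is controlled by entropy production, through bounds that do not depend on width or on the activation function.

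Other work has studied which recurrent solutions are selected by resource limits. \citet{ganguli} and \citet{ritter} show advantages of non-normal dynamics for noisy memory. \citet{qian} find, in a recall task, that weight costs favor an aligned rank-one solution and activity costs favor misaligned ones. Their analytic bounds concern linear networks and do not involve entropy production.

On the thermodynamic side, it is well established that dissipation is tied to violations of the fluctuation-response relation \citep{harada} and can improve sensing \citep{govern}, including through an auxiliary nonreciprocal unit \citep{lutz}. The closest inequality to Theorem~\ref{thm:ellipse} that we know is due to \citet{dechant}. It bounds response by fluctuations without reference to dissipation, and for linear networks it implies Eq.~\ref{eq:ellipse} without the second term. For jump processes, \citet{gu} bounds fluctuation-response violations by entropy production, with constants that involve a relaxation rate and the smallest stationary probability, and \citet{zheng} bound the response to barrier perturbations. Eq.~\ref{eq:ellipse} contains no such constants, holds at finite input strength, and has a converse. We borrow from \citet{dgs} the device of applying Cauchy--Schwarz to the local mean velocity after subtracting terms that vanish by stationarity. We apply it to the conditional mean of the target.

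\paragraph{Limitations and future work.} We characterize optima, and do not show that gradient descent finds them. Our $\Phi$ measures the irreversibility of activity with the input averaged out, which need not equal metabolic power. Under a budget on total entropy production, the exact optimal loss at intermediate $B$ remains open, and we do not claim that the factor four is best possible. The proofs also use white inputs, additive noise, a linear readout, and a single target time scale. Several time scales would require a matrix version of Eq.~\ref{eq:ellipse}.

\begin{thebibliography}{99}\small
\bibitem[Bogachev and R\"ockner(1995)]{br} V.~Bogachev and M.~R\"ockner. Regularity of invariant measures on finite and infinite dimensional spaces and applications. \emph{J. Funct. Anal.} 133, 1995.
\bibitem[Bogachev et~al.(2015)]{bkrs} V.~Bogachev, N.~Krylov, M.~R\"ockner, and S.~Shaposhnikov. \emph{Fokker--Planck--Kolmogorov Equations}. AMS, 2015.
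\bibitem[Bordelon et~al.(2025)]{bordelon} B.~Bordelon, J.~Cotler, C.~Pehlevan, and J.~Zavatone-Veth. Dynamics of learning to integrate in linear recurrent neural networks. arXiv:2503.18754.
\bibitem[Dechant(2025)]{dechant} A.~Dechant. Finite-frequency fluctuation-response inequality. arXiv:2510.15228.
\bibitem[Dechant and Lutz(2024)]{lutz} A.~Dechant and E.~Lutz. Fundamental limits on nonequilibrium sensing. arXiv:2407.17831.
\bibitem[Dechant et~al.(2023)]{dgs} A.~Dechant, J.~Garnier-Brun, and S.~Sasa. Thermodynamic bounds on correlation times. arXiv:2303.13038.
\bibitem[Ganguli et~al.(2008)]{ganguli} S.~Ganguli, D.~Huh, and H.~Sompolinsky. Memory traces in dynamical systems. \emph{PNAS} 105, 2008.
\bibitem[Govern and ten Wolde(2014)]{govern} C.~Govern and P.~R. ten Wolde. Energy dissipation and noise correlations in biochemical sensing. \emph{Phys. Rev. Lett.} 113, 2014.
\bibitem[Gu(2026)]{gu} J.~Gu. Spectral fluctuation-dissipation-response inequalities. arXiv:2604.20362.
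\bibitem[Harada and Sasa(2005)]{harada} T.~Harada and S.~Sasa. Equality connecting energy dissipation with a violation of the fluctuation-response relation. \emph{Phys. Rev. Lett.} 95, 2005.
\bibitem[Horowitz and Esposito(2014)]{horowitz} J.~Horowitz and M.~Esposito. Thermodynamics with continuous information flow. \emph{Phys. Rev. X} 4, 2014.
\bibitem[Kwon et~al.(2005)]{kwon} C.~Kwon, P.~Ao, and D.~Thouless. Structure of stochastic dynamics near fixed points. \emph{PNAS} 102, 2005.
\bibitem[Lynn et~al.(2021)]{lynn} C.~Lynn, E.~Cornblath, L.~Papadopoulos, M.~Bertolero, and D.~Bassett. Broken detailed balance and entropy production in the human brain. \emph{PNAS} 118, 2021.
\bibitem[Qian and Pehlevan(2026)]{qian} W.~Qian and C.~Pehlevan. Efficiency and robustness partition the solution space for memory in recurrent networks. arXiv:2610.04697.
\bibitem[Ritter and Chadwick(2026)]{ritter} L.~Ritter and A.~Chadwick. Efficient working memory maintenance via high-dimensional rotational dynamics. \emph{eLife} 15:RP111445, 2026.
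\bibitem[Seifert(2012)]{seifert} U.~Seifert. Stochastic thermodynamics, fluctuation theorems and molecular machines. \emph{Rep. Prog. Phys.} 75, 2012.
\bibitem[Vastola and Rajan(2026)]{vr} J.~J. Vastola and K.~Rajan. A theory of noisy linear recurrent neural network learning dynamics. arXiv:2610.35785.
\bibitem[Zheng and Lu(2026)]{zheng} J.~Zheng and Z.~Lu. Spectral duality and thermodynamic bounds on finite-frequency fluctuation responses. arXiv:2602.18631.
\end{thebibliography}

\appendix

\section{Derivation of the gain-fidelity inequality}\label{app:id}

In this appendix, we derive two exact steady-state identities and deduce Eq.~\ref{eq:ellipse} from them.

\subsection{Setup}

Let $g(r):=\E[y_*\,|\,r]$ and $P:=\E[g^2]$, so that $K=\E[yg]$. Since $y_*$ is Gaussian, $g\in L^4(\pi)$. We write $\|\cdot\|$ for the $L^2(\pi)$ norm, using $|\cdot|_D$ for vector fields.

Let $\mathcal L\phi:=F^T\nabla\phi+\frac12\operatorname{tr}(D\nabla^2\phi)$. For $\phi\in C_c^\infty$, It\^o's formula for $\phi(r)$ and $y_*\phi(r)$ gives, by stationarity,
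\[
\E[\mathcal L\phi]=0,\qquad \E\big[g\,\mathcal L\phi-g\phi+u^T\nabla\phi\big]=0 .
\]
Thus $\pi$ and $g\pi$ are distributional solutions of elliptic equations with constant leading coefficients and locally Lipschitz drift. By interior regularity, both lie in $W^{2,p}_{\rm loc}$ for every $p<\infty$ and so are $C^1$. By Harnack's inequality, $\pi>0$ (see \citealp{bkrs}, Ch.~1). Hence $g$ is $C^1$ and $\nu$ is continuous.

Define
\[
w_*:=D^{-1}u,\qquad \delta:=\nabla g-w_* ,
\]
so that $|w_*|_D^2=\rho$ and $u^Ta=\ip{w_*}{a}$ for every vector $a$. Integrating by parts once gives
\begin{align}
\E[\nu^T\nabla\phi]&=0,\label{eq:W1}\\
\E[\phi g]+\tfrac12\E\ip{\nabla\phi}{\delta-w_*}&=\E[g\,\nu^T\nabla\phi]=-\E[\phi\,\nu^T\nabla g].\label{eq:W2}
\end{align}
By mollification these hold for all compactly supported Lipschitz $\phi$. The last equality is Eq.~\ref{eq:W1} applied to $\phi g$.

\subsection{Two identities}

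Let $\chi_n$ be smooth cutoffs with values in $[0,1]$, equal to $1$ for $|r|\le n$ and to $0$ for $|r|\ge2n$, with $|\nabla\chi_n|\le C/n$.

\paragraph{Testing against the conditional mean.} Put $\phi=\chi_n^2g$ in Eq.~\ref{eq:W2}. By Eq.~\ref{eq:W1} for $\chi_n^2g^2/2$, the right side equals $\E[g^2\chi_n\nu^T\nabla\chi_n]$. This is $O(1/n)$, since $g^2$ and $\nu$ are in $L^2$. Expanding the left side gives $\|\chi_n\nabla g\|^2\le C'(1+\|\chi_n\nabla g\|)$ with $C'$ independent of $n$. So $\nabla g\in L^2$, and letting $n\to\infty$ yields
\begin{equation}\label{eq:I1}
\boxed{\ 2P=\rho-\|\delta\|^2\ }\ .
\end{equation}

\paragraph{Testing against the output.} Put $\phi=\chi_ny$ in Eq.~\ref{eq:W2} and $\phi=\chi_ny^2$ in Eq.~\ref{eq:W1}. The field $y\nabla\chi_n$ is bounded uniformly in $n$ and tends to zero pointwise. Dominated convergence gives
\begin{equation}\label{eq:I2}
\boxed{\ 2K-u^Tv=2\omega-\ip{v}{\E\delta}\ },\qquad \omega:=\E[g\,v^T\nu],\qquad \E[y\,v^T\nu]=0 .
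\end{equation}

\paragraph{Other test functions.} The same cutoffs extend Eq.~\ref{eq:W1} to locally Lipschitz $\phi$ with $\phi,\nabla\phi\in L^2$. They extend the equality of the outer terms in Eq.~\ref{eq:W2} to bounded locally Lipschitz $\phi$ with $\nabla\phi\in L^2$.

\subsection{The inequality}

Let $Q:=P-K^2/V=\|g-(K/V)y\|^2$. By Eq.~\ref{eq:I2}, $\omega=\E[(g-(K/V)y)\,v^T\nu]$, so $2|\omega|\le|v|_D\sqrt{2Q\Phi_y}$. If $\Phi_y\le B$, two more applications of Cauchy--Schwarz give
\[
\frac{(2K-u^Tv)^2}{|v|_D^2}\le\big(\|\delta\|+\sqrt{2QB}\big)^2\le(1+B)\big(\|\delta\|^2+2Q\big).
\]
By Eq.~\ref{eq:I1}, $\|\delta\|^2+2Q=\rho-2K^2/V$. This proves Eq.~\ref{eq:ellipse}.

\section{Linear networks with prescribed moments}\label{app:real}

In this appendix, we show that Eqs.~\ref{eq:I1} and~\ref{eq:I2} can be used to build networks. We use the standard splitting of a linear drift into reversible and circulating parts \citep{kwon}. Let $R:=\left(\begin{smallmatrix}0&1\\-1&0\end{smallmatrix}\right)$.

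\begin{lemma}\label{lem:real}
Fix $u,v,\delta\in\R^N$, $K\in\R$, and $V>0$, with $v$ and $w:=w_*+\delta$ linearly independent. Put
\[
2P:=\rho-|\delta|_D^2,\qquad Q:=P-K^2/V,\qquad 2\omega:=2K-u^Tv+\ip v\delta ,
\]
and assume $Q>0$. Then some stable linear network with read-in $u$ and readout $v$ has moments $K$ and $V$, and
\begin{equation}\label{eq:real}
\Phi_y=\frac{2\omega^2}{Q|v|_D^2},\qquad
\Phi=\frac{2\omega^2}{|v|_D^2|w|_D^2-\ip vw^2}\left(\frac{|w-(K/V)v|_D^2}{Q}+\frac{|v|_D^2}{V}\right).
\end{equation}
\end{lemma}

\begin{proof}
Use coordinates $z=(v^Tr,w^Tr)$ and $a_j^Tr$, $3\le j\le N$, where the $a_j$ are $D$-orthonormal and $D$-orthogonal to $v$ and $w$. Let each $a_j^Tr$ decay at unit rate. These coordinates are reversible and independent of $z$, so they add nothing to $\Phi$.

The noise covariance of $z$ is the Gram matrix $\tilde D$ of $(v,w)$ for $\ip\cdot\cdot$. Give $z$ the drift matrix
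\[
\tilde A=\big(\omega R-\tfrac12\tilde D\big)C^{-1},\qquad C:=\begin{pmatrix}V&K\\K&P\end{pmatrix}\succ0 .
\]
Then $\tilde AC+C\tilde A^T+\tilde D=0$, so $\tilde A$ is stable and $z$ has covariance $C$. The vector $\E[zy_*]$ is the unique solution $k$ of $(I-\tilde A)k=(u^Tv,u^Tw)^T$. Since $C^{-1}(K,P)^T=(0,1)^T$,
\[
(I-\tilde A)\begin{pmatrix}K\\P\end{pmatrix}=\begin{pmatrix}K-\omega+\frac12\ip vw\\ P+\frac12|w|_D^2\end{pmatrix}=\begin{pmatrix}u^Tv\\u^Tw\end{pmatrix},
\]
so $\E[yy_*]=K$. The local mean velocity of $z$ is $\omega RC^{-1}z$, whose covariance is $\omega^2RC^{-1}R^T=\omega^2C/(VQ)$. Substituting into Eq.~\ref{eq:EP} gives Eq.~\ref{eq:real}.
\end{proof}

\paragraph{The converse in Theorem~\ref{thm:ellipse}.} Let $\lambda:=(2K-u^Tv)/|v|_D$, and let $n$ be a $D$-unit vector that is $D$-orthogonal to $v$. Take
\[
\delta=-\frac{\lambda}{1+B}\frac{v}{|v|_D}+\epsilon n .
\]
For all sufficiently small $\epsilon>0$, $v$ and $w$ are independent, and strictness in Eq.~\ref{eq:ellipse} gives
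\[
2Q=\rho-\frac{2K^2}V-\frac{\lambda^2}{(1+B)^2}-\epsilon^2>\frac{\lambda^2B}{(1+B)^2}.
\]
Also $2\omega=\lambda|v|_DB/(1+B)$. Lemma~\ref{lem:real} therefore gives $\Phi_y\le B$. If $B=0$, then $\omega=0$ and $\Phi=0$.

\paragraph{A formula for unit noise.} Consider a stable $2\times2$ drift $\tilde A$ with identity noise covariance and stationary covariance $\Sigma$. The Lyapunov equation gives $\tilde A=(\omega R-I/2)\Sigma^{-1}$ for some $\omega$. Hence $-\operatorname{tr}\tilde A=\frac12\operatorname{tr}\Sigma^{-1}$, $\tilde A_{12}-\tilde A_{21}=\omega\operatorname{tr}\Sigma^{-1}$, and $\Phi=2\omega^2\operatorname{tr}\Sigma^{-1}$. Eliminating $\omega$, and solving the Lyapunov equation for $\Sigma_{11}$,
\begin{equation}\label{eq:2x2}
\Phi=\frac{(\tilde A_{12}-\tilde A_{21})^2}{|\operatorname{tr}\tilde A|},\qquad
\Sigma_{11}=\frac{\det\tilde A+\tilde A_{22}^2+\tilde A_{12}^2}{2\,|\operatorname{tr}\tilde A|\det\tilde A}.
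\end{equation}
Below, unused whitened coordinates always decay independently at unit rate.

\section{Derivation of the optimal loss}\label{app:loss}

In this appendix, we prove Theorem~\ref{thm:loss}. Note that $k_B(c)$ is the larger root of
\begin{equation}\label{eq:quad}
4ck^2+\frac{(2k-1)^2}{1+B}=1 .
\end{equation}
For $c\le1$ it is at least $1/2$, and $k_B(1)=1/2$.

\paragraph{Lower bound.} We may assume $J<1/4$. Then $K>0$, so $v\ne0$, and $u\ne0$ by Eq.~\ref{eq:ellipse}. Define
\[
a:=|u|,\qquad b:=\frac{|v|_D}{\sqrt{\sigma^2+a^2}}\le|v|,\qquad c:=\frac{|v|_D^2}{2V},\qquad k:=\frac K{ab}.
\]
Since $\rho=a^2/(\sigma^2+a^2)$, we have $ab=\sqrt\rho\,|v|_D\ge|u^Tv|$. Dividing Eq.~\ref{eq:ellipse} by $\rho$ gives $4ck^2+[2k-1]_+^2/(1+B)\le1$. Moreover,
\begin{equation}\label{eq:red}
J\ge\frac14-kab+\frac{b^2(\sigma^2+a^2)}{4c}+\frac\kappa2(a^2+b^2).
\end{equation}
If $c\le1$, then $k\le k_B(c)$. If $c>1$, then $k\sqrt c\le1/2=k_B(1)$, and replacing $(b,c,k)$ by $(b/\sqrt c,1,k\sqrt c)$ lowers the right side of Eq.~\ref{eq:red}. So we may assume $c\le1$ and $k\le k_B(c)$. The AM--GM inequality then gives
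\[
J\ge\frac14-h\,ab+\frac{(ab)^2}{4c}\ge\frac14-c[h]_+^2,\qquad h:=k_B(c)-\kappa\sqrt{1+\frac{\sigma^2}{2\kappa c}} .
\]

\paragraph{Upper bound.} If $J_B=1/4$, take $u=v=0$. Otherwise fix $c\le1$ with $h>0$. Choose $u$ and $v$ in the same direction, with lengths $a$ and $b$ satisfying $ab=2ch$ and $a^2/b^2=1+\sigma^2/(2\kappa c)$. Set $V=|v|_D^2/(2c)$ and $K=kab$, with $k$ slightly below $k_B(c)$. Eq.~\ref{eq:ellipse} holds strictly, so Theorem~\ref{thm:ellipse} supplies a linear network. Its loss tends to $1/4-ch^2$ as $k\uparrow k_B(c)$.

Finally, $k_0(c)=1/(1+c)$ gives $J_0\ge J_{\text{aligned}}$. The reverse inequality holds because aligned networks are reversible.

\section{Characterization of the first phase boundary}\label{app:boundary}

In this appendix, we prove Theorems~\ref{thm:four} and~\ref{thm:aniso}.

\subsection{Isotropic noise with a total budget}

The first claim of Theorem~\ref{thm:four} follows from Theorem~\ref{thm:loss}, and an aligned network proves the second when $B=0$. So let $B>0$ and $\sigma^2<\sigma_B^2$. By continuity there is $c\in(0,1)$ with
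\begin{equation}\label{eq:good}
k_B(c)^2>\kappa^2+\frac{\kappa\sigma^2}{2c}.
\end{equation}

\paragraph{A change of variables.} Let $\mu:=\sqrt{(1+B)/(1+cB)}$. Then $\mu>1$, $c\mu^2<1$, and
\[
B=\frac{\mu^2-1}{1-c\mu^2},\qquad k_B(c)=\frac{1+\mu}{2(1+c\mu)} .
\]
Let $n:=(1+c\mu^2)k_B(c)$. Expanding,
\begin{equation}\label{eq:gaps}
\mu-n=\frac{(\mu-1)(1-c\mu^2)}{2(1+c\mu)},\qquad n-1=\frac{(\mu-1)(1+2c\mu+c\mu^2)}{2(1+c\mu)},
\end{equation}
so $1<n<\mu$.

\paragraph{The network.} Take
\[
\tilde A=\begin{pmatrix}-c&\theta d\\-\theta c&-d\end{pmatrix},\qquad d:=\frac{n^2-1}{\mu^2-n^2},\qquad\theta:=\frac{\mu^2-1}{\sqrt{n^2-1}} .
\]
With unit noise its covariance is $\operatorname{diag}(1/(2c),1/(2d))$. Writing $t:=d/(1+d)$, we have $1+\theta^2t=\mu^2$ and $1+\theta^2t^2=n^2$. The first row of $(I-\tilde A)^{-1}$ is $(1,\theta t)/(1+c\mu^2)$, which has length $k_B(c)$. Let $\hat u$ be its direction.

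Set $u=\epsilon a\hat u$, $v=\epsilon be_1$, and $A=D^{1/2}\tilde AD^{-1/2}$, extending $\tilde A$ by $-I$ if $N>2$. As $\epsilon\to0$, $D\to\sigma^2I$, and
\[
J=\frac14+\epsilon^2\left[-k_B(c)\,ab+\frac{\sigma^2b^2}{4c}+\frac\kappa2(a^2+b^2)\right]+o(\epsilon^2).
\]
By Eq.~\ref{eq:good}, the bracket is negative for suitable $a,b>0$.

\paragraph{Its entropy production.} The process $D^{-1/2}r$ has drift $\tilde A$ and unit noise. So Eq.~\ref{eq:2x2} gives $\Phi=\theta^2(d+c)$ for every $\epsilon$. Using Eq.~\ref{eq:gaps},
\[
\frac\Phi B=2(1+c\mu)\,\frac{\mu+1}{\mu+n}+2(1-c\mu^2)\,\frac{c(\mu+1)}{n+1}\,\frac{1+c\mu}{1+2c\mu+c\mu^2}.
\]
Each of the three fractions on the right is at most one. Hence $\Phi/B\le2(1+c\mu)+2(1-c\mu^2)\le4$.

\subsection{Anisotropic noise with zero budget}

For a unit vector $e$, put $s:=e^TSe$. Apply Eq.~\ref{eq:aligned} with noise level $|Se|$ and penalty $\kappa s/|Se|$. This shows that Eq.~\ref{eq:aniso} is equivalent to
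\begin{equation}\label{eq:star}
\frac1{(1+c)^2}>\frac{\kappa s}{2c}+\frac{\kappa^2s^2}{|Se|^2}\qquad\text{for some }c>0 .
\end{equation}

\paragraph{Necessity.} Take a nontrivial reversible network, so that $K>0$ and $\omega=0$. Let $\ell:=(w_*-\E\delta)/2$. Eqs.~\ref{eq:I1} and~\ref{eq:I2}, with Jensen's inequality, give
\[
K=v^TD\ell,\qquad 0<K^2/V\le P\le2\big(u^T\ell-|\ell|_D^2\big).
\]
So $u^T\ell=(1+c)|\ell|_D^2$ for some $c>0$, and then $V\ge K^2/(2c|\ell|_D^2)$ and $|v|\ge K/|D\ell|$. Nontriviality means $2K>V+\kappa|v|^2+\kappa|u|^2$. By AM--GM, it follows that
\begin{equation}\label{eq:nec}
1>\kappa|u|^2\left(\frac1{2c|\ell|_D^2}+\frac\kappa{|D\ell|^2}\right).
\end{equation}
Let $e:=\ell/|\ell|$. Write $u=a(e+m_u)$, $Se=s(e+m_S)$, and $De=(s+a^2)(e+m_D)$, with $m_u,m_S,m_D\perp e$. Then $a=(1+c)|\ell|(s+a^2)$, and Eq.~\ref{eq:nec} becomes
\[
\frac1{(1+c)^2}>\kappa\big(1+|m_u|^2\big)\left(\frac{s+a^2}{2c}+\frac\kappa{1+|m_D|^2}\right).
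\]
Since $De=Se+au$, the vector $m_D$ is a convex combination of $m_S$ and $m_u$. Therefore $1+|m_D|^2\le(1+|m_S|^2)(1+|m_u|^2)$. As $1+|m_S|^2=|Se|^2/s^2$, Eq.~\ref{eq:star} follows.

\paragraph{Sufficiency.} Given Eq.~\ref{eq:star}, set $u=\epsilon ae$, $v=\epsilon bs\,Se/|Se|^2$, and
\[
A=-c\,\Pi-\Lambda(I-\Pi),\qquad \Pi:=Dee^T/|e|_D^2 .
\]
The matrix $\Pi$ is a projection and $AD$ is symmetric, so the network is stable and reversible for $\Lambda>0$. As $\Lambda\to\infty$, $K\to v^T\Pi u/(1+c)$ and $V\to v^T\Pi Dv/(2c)$. The limiting loss is
\[
\frac14+\epsilon^2\left[-\frac{ab}{1+c}+\frac{sb^2}{4c}+\frac\kappa2a^2+\frac{\kappa s^2}{2|Se|^2}b^2\right]+o(\epsilon^2).
\]
Eq.~\ref{eq:star} says that the bracket is negative for some $a,b$.

\paragraph{The critical condition number.} For $\alpha\ge1/2$, the function $(1+c)^{-2}-\alpha/(2c)$ is never positive. For $0<\alpha<1/2$, write $\alpha=(1+t)(1-t)^2/2$ with $t\in(0,1)$. Its maximum over $c$ is then $t(1+t)^2/4$, attained at $c=(1-t)/(1+t)$. So Eq.~\ref{eq:star} is equivalent to
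\[
|Se|^2>H(\kappa s),\qquad H(\alpha):=\frac{(1-t)^4}{t},
\]
with $H:=\infty$ for $\alpha\ge1/2$. The derivative $H'(\alpha)=2(1-t)^2/t^2$ increases with $\alpha$, so $H$ is convex.

As in the proof of Kantorovich's inequality, $(S-\sigma^2I)(s_{\max}I-S)\succeq0$ gives
\begin{equation}\label{eq:line}
|Se|^2\le\sigma^4+(\sigma^2+s_{\max})(s-\sigma^2),
\end{equation}
with equality when $e$ is a combination of the two extreme eigenvectors.

Suppose $\sigma^2=\scrit(\kappa)$. At $s=\sigma^2$ we have $t=q^2$, and $s\mapsto H(\kappa s)$ has value $\sigma^4$ and slope $\sigma^2(1+q^{-2})$. By convexity, the line in Eq.~\ref{eq:line} rises above this function somewhere on $[\sigma^2,s_{\max}]$ exactly when $s_{\max}/\sigma^2>q^{-2}$.

If Eq.~\ref{eq:star} holds for $S$, it also holds for $\lambda S$ with $0<\lambda<1$. So when $s_{\max}/\sigma^2\le q^{-2}$, it fails for all $\sigma^2\ge\scrit$. For $\sigma^2<\scrit$ it holds with $e=u_0$. This proves Theorem~\ref{thm:aniso}.

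\section{Derivation of the large-budget law}\label{app:large}

In this appendix, we prove Theorem~\ref{thm:large}. Implied constants depend only on $\kappa$, $\sigma^2$, and $s_{\max}$.

\subsection{Decomposing the loss}

Let $\xi:=g-y$ and $p:=u^TS^{-1}u\le|u|^2/\sigma^2$, so that $\rho=p/(1+p)$. Since $\E(y-y_*)^2=\frac12-P+\|\xi\|^2$, Eq.~\ref{eq:I1} gives
\[
J=\frac1{4(1+p)}+\frac\kappa2|u|^2+\frac14\|\delta\|^2+\frac12\|\xi\|^2+\frac\kappa2|v|^2 .
\]
If $2\kappa\sigma^2\ge1$, the first two terms sum to at least $1/4$. Otherwise, the excess loss is a sum of nonnegative terms:
\begin{equation}\label{eq:excess}
\Delta:=J-J_\infty=\frac{(\rho-\rho_*)^2}{4(1-\rho)}+\frac\kappa2\big(|u|^2-\sigma^2p\big)+\frac14\|\delta\|^2+\frac12\|\xi\|^2+\frac\kappa2|v|^2 .
\end{equation}
We have $\Delta>0$, since $\Delta=0$ would force both $g=0$ and $2P=\rho_*$. As $\Delta\to0$, the quantities $\|\xi\|$, $\|\delta\|$, $|v|$, and $|\rho-\rho_*|$ are $O(\sqrt\Delta)$, while $|u|$ and $p$ stay bounded away from $0$ and $\infty$. Also $\|\xi\|\,|v|\le\Delta/\sqrt\kappa$.

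\subsection{Lower bounds}

\paragraph{A clipped test function.} Let $\phi$ be $\xi$ clipped to $[-M,M]$, and let $T:=\E[\phi\,\nu^T\nabla g]$. Almost everywhere, $\nabla\phi=1_{|\xi|<M}(w_*+\delta-v)$. Eq.~\ref{eq:W2} and Chebyshev's inequality give
\begin{equation}\label{eq:Tlow}
T=\tfrac12\E\big[1_{|\xi|<M}\ip{w_*+\delta-v}{w_*-\delta}\big]-\E[\phi g]\ \ge\ \frac\rho2\left(1-\frac{2\Delta}{M^2}\right)-O(\sqrt\Delta).
\end{equation}
The field $\phi\nabla\xi$ is the gradient of a Lipschitz function of $\xi$. So Eq.~\ref{eq:W1} gives $\E[\phi\,\nu^T\nabla\xi]=0$, that is, $T=\E[\phi\,\nu^Tv]$.

Let $\alpha:=u^Tv/\rho=O(\sqrt\Delta)$ and $v_\perp:=v-\alpha w_*$. Combining the two expressions for $T$, and using $|\phi|\le\min(|\xi|,M)$,
\begin{equation}\label{eq:Tup}
(1-\alpha)T=\E\big[\phi\,\nu^T(v_\perp-\alpha\delta)\big]\le\sqrt{\Phi/2}\,\Big(\|\xi\|\,|v_\perp|_D+M|\alpha|\,\|\delta\|\Big).
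\end{equation}
Here
\begin{equation}\label{eq:vperp}
|v_\perp|_D^2=|v|_D^2-\frac{(u^Tv)^2}\rho=v^TSv-\frac{(u^Tv)^2}p\le s_{\max}|v|^2 .
\end{equation}

\paragraph{General networks.} For small $\Delta$ the network is nontrivial, so $v\neq0$. Take $M=\Delta^{1/4}$. As $\Delta\to0$, Eqs.~\ref{eq:Tlow} and~\ref{eq:Tup} give
\begin{equation}\label{eq:key}
\frac{\rho_*}2-o(1)\le\sqrt{\frac{\Phi}{2\kappa}}\ \Delta\left(\frac{|v_\perp|_D}{|v|}+o(1)\right).
\end{equation}
With Eq.~\ref{eq:vperp}, this is the lower bound in Eq.~\ref{eq:large}.

For a sequence that attains the bound, Eq.~\ref{eq:key} forces $|v_\perp|_D^2/|v|^2\to s_{\max}$. By Eq.~\ref{eq:vperp}, $v^TSv/|v|^2\to s_{\max}$ and $u^Tv/|v|\to0$. The claim about $u$ follows from
\begin{equation}\label{eq:uquiet}
u^T(S-\sigma^2I)u\le s_{\max}\big(|u|^2-\sigma^2p\big)=O(\Delta).
\end{equation}

\paragraph{Parallel read-in and readout.} Now $(u^Tv)^2/p\ge\sigma^2|v|^2$, so Eqs.~\ref{eq:vperp} and~\ref{eq:uquiet} give $|v_\perp|_D=O(\Delta)$. Take $M=2\sqrt\Delta$. Eqs.~\ref{eq:Tlow} and~\ref{eq:Tup} give $\rho_*/4-o(1)\le\sqrt\Phi\,O(\Delta^{3/2})$. Hence $\Delta=\Omega(B^{-1/3})$.

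\subsection{Matching constructions}

Let $e_1$ and $e_N$ be orthonormal eigenvectors of $S$ with eigenvalues $\sigma^2$ and $s_{\max}$. Take $u$ along $e_1$ with $\rho=\rho_*$. We apply Lemma~\ref{lem:real} with a prescribed small $Q$ and with $K=V=P-Q$. Eq.~\ref{eq:J} gives
\[
\Delta=\tfrac14|\delta|_D^2+\tfrac12Q+\tfrac\kappa2|v|^2 .
\]
In both cases below, $\omega\to\rho_*/2$, $V\to\rho_*/2$, and $|w-v|_D^2\to\rho_*$ as $\epsilon\to0$.

For general networks, take $v=\epsilon e_N$, $\delta=0$, and $Q=\kappa\epsilon^2$. Then $\Delta=\kappa\epsilon^2$, and the Gram determinant in Eq.~\ref{eq:real} is $s_{\max}\rho_*\epsilon^2$. Therefore
\[
\Phi\sim\frac{\rho_*^2}{2s_{\max}\kappa\epsilon^4}=\frac{\kappa\rho_*^2}{2s_{\max}\Delta^2},
\]
which matches Eq.~\ref{eq:large}.

For parallel weights, take $v=\epsilon e_1$, $\delta=\epsilon e_N$, and $Q=\epsilon^2$. Then $\Delta=\Theta(\epsilon^2)$ and the Gram determinant is $\Theta(\epsilon^4)$. So $\Phi=\Theta(\epsilon^{-6})=\Theta(\Delta^{-3})$.

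\section{Characterization of the second phase boundary}\label{app:frozen}

In this appendix, we prove Theorem~\ref{thm:frozen}. Let $m:=1+\sigma^2$. Then $u^Tv=1$, $|v|_D^2=m$, $\rho=1/m$, and $w_*=v/m$.

\subsection{Reversible networks}

At $B=0$, Eq.~\ref{eq:ellipse} reads $2mK^2/V\le4K(1-K)$. If $J<1/4$, then $K>0$ and hence $K<1$. Writing $K=1/(1+c)$ gives $V\ge m/(2c)$, so $J$ is at least Eq.~\ref{eq:frozen}. Aligned networks attain Eq.~\ref{eq:frozen}, which tends to $1/4$ as $c\to\infty$. This proves (a), and also (b) for $B=0$.

\subsection{Linear networks}

Let $B>0$, $b:=\sqrt B$, and $n:=m-4=\sigma^2-3$.

\paragraph{Above the threshold.} Suppose $n\ge b^2/(1+b)$. In a linear network $(r,y_*)$ is Gaussian, $g$ is linear, and Eqs.~\ref{eq:W1} and~\ref{eq:W2} hold for polynomials. Let $h:=g-2y/m$, whose gradient is the constant vector $\delta-w_*$. Since $\E[h\,\nu^T\nabla h]=0$, Eq.~\ref{eq:W2} gives, for any $\alpha$,
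\[
\E[gh]+\tfrac12|\nabla h|_D^2=\E\big[(g-\alpha h)\,\nu^T\nabla h\big]\le\|g-\alpha h\|\sqrt{B/2}\,|\nabla h|_D\le\tfrac B4\|g-\alpha h\|^2+\tfrac12|\nabla h|_D^2 .
\]
With $\alpha=\sqrt{m/n}$ and $Z:=\|\sqrt n\,g-\sqrt m\,h\|^2$, this says $\E[gh]\le BZ/(4n)$. Substituting $y=m(g-h)/2$,
\[
2K-V=\frac m4\,\E\big[(g-h)(mh-ng)\big]=\frac m4\Big[(\sqrt m-\sqrt n)^2\,\E[gh]-Z\Big].
\]
So $J\ge1/4$ provided that
\[
b\le\frac{2\sqrt n}{\sqrt m-\sqrt n}=\frac{n+\sqrt{n^2+4n}}2 .
\]
This is equivalent to $b^2\le n(1+b)$, which we assumed.

\paragraph{Below the threshold.} Complete $a_1=v/\sqrt m$ to a $D$-orthonormal basis, and put $z_j:=a_j^Tr$. These coordinates have unit noise, $y=\sqrt m\,z_1$, and the input enters only $z_1$, with weight $1/\sqrt m$. Give $z=(z_1,z_2)$ the drift matrix
\[
\tilde A=\begin{pmatrix}-\Lambda&\sqrt\Lambda\\(1+b)\sqrt\Lambda&-d\end{pmatrix},\qquad c:=1+\frac2b,\qquad d:=1+b+c .
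\]
Its determinant is $c\Lambda>0$, so it is stable. By Eq.~\ref{eq:2x2}, $\Phi=B\Lambda/(\Lambda+d)<B$. As $\Lambda\to\infty$,
\[
K=\big[(I-\tilde A)^{-1}\big]_{11}\sim\frac{1+d}{(1+c)\Lambda},\qquad V=m\Sigma_{11}\sim\frac{m(1+c)}{2c\Lambda}.
\]
Thus $2K>V$ for large $\Lambda$ whenever
\[
m<\frac{4c(1+d)}{(1+c)^2}=\frac{(b+2)^2}{b+1}=4+\frac{B}{1+\sqrt B}.
\]
This proves (b).

\subsection{Gated networks}

Fix $\sigma^2$. The preceding construction with a large enough budget gives a stable $\tilde A$ with $\Gamma:=K-V/2>0$. In the same coordinates, use the drift
\[
\big(\tilde A-\lambda(\epsilon z_3)I\big)z\quad\text{for } z=(z_1,z_2),\qquad -\tfrac12\epsilon^2z_3\quad\text{for }z_3 .
\]
The gate $\epsilon z_3$ is a slow standard Gaussian process, independent of the input and of the noise driving $z$. For small $p>0$, choose a smooth $\lambda:\R\to[0,p^{-2}]$ that vanishes on an interval of Gaussian measure $p$ and equals $p^{-2}$ outside an interval of Gaussian measure $p+p^2$.

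\paragraph{Loss.} Given the path of the gate, $z(0)$ is the integral of past noise against the kernel
\[
e^{\tilde At}\exp\Big(-\int_{-t}^0\lambda(\epsilon z_3(t'))\,dt'\Big).
\]
The scalar factor is at most one. So a stationary solution exists, and all moments of $z$ are bounded uniformly in $\epsilon$ and $p$.

As $\epsilon\to0$, dominated convergence shows that $K$, $V$, and $\E|z|^2$ tend to their values for the constant drift $\tilde A-\lambda(s)I$, averaged over a standard Gaussian $s$. Those values are bounded uniformly in $\lambda\ge0$ and are $O(1/\lambda)$. In the limit, therefore,
\[
\tfrac14-J=p\Gamma+O(p^2),\qquad \E|z|^2=O(p).
\]

\paragraph{Entropy production.} We use the following result of \citet{br}. If a diffusion with unit noise has an invariant probability measure $\pi$ and drift $F\in L^2(\pi)$, then $\frac12\nabla\log\pi$ is the orthogonal projection of $F$ onto the closure of $\{\nabla\phi:\phi\in C_c^\infty\}$ in $L^2(\pi)$. It follows that $\Phi\le2\,\E|F-\nabla U|^2$ for every smooth $U$ with $U,\nabla U\in L^2(\pi)$. Take
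\[
U=\tfrac12z^T\big(\tilde A-\lambda(\epsilon z_3)I\big)z-\tfrac14\epsilon^2z_3^2-\tfrac12\sum_{j>3}z_j^2 .
\]
Then
\[
\Phi\le\tfrac12\,\E\big|(\tilde A-\tilde A^T)z\big|^2+\tfrac12\epsilon^2\sup|\lambda'|^2\ \E|z|^4 ,
\]
whose limit as $\epsilon\to0$ is $O(p)$. Choosing first $p$ and then $\epsilon$ small gives $J<1/4$ and $\Phi\le B$. This proves (c).

\end{document}
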